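\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\begin{document}

\title[Probability lower bounds for polynomials]{Probability lower bounds for centered polynomials in discrete random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\xi$ be a non-zero centered polynomial of degree at most $d$ in independent random variables, each of whose values has probability at least $p$. We prove that $\P(\xi>0)\geq p^d(1-p)$ if $p\leq 10^{-10}d^{-2}$. The same bound holds if $d=2$ and the variables are uniform on $k=1/p$ points, for every $k\geq2$. For a second order chaos and $p\leq10^{-11}$ it improves to $2p^2(1-p)^2$. All three bounds are attained. For $d=2$ and arbitrary $p\leq\frac12$ we obtain the lower bound $p^2(1-2p)$. No symmetry of the variables is assumed.
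\end{abstract}

\maketitle

\section{Introduction}

We ask how small $\P(\xi>0)$ can be when $\xi$ is a non-zero centered polynomial in independent random variables. Veraar \cite{V} found the best lower bound for this probability in terms of the second and fourth moments of $\xi$. He deduced in \cite[Proposition 3.2]{V} that every non-zero second order Rademacher chaos satisfies
\begin{equation}\label{eq:V}
\P\Big(\sum_{i<j}a_{ij}r_ir_j>0\Big)\geq\frac{2\sqrt3-3}{15}>0.03,
\end{equation}
improving a bound from \cite{HLNZ} for a problem raised in \cite{BNR}. Dvo\v r\'ak and Klein \cite[Section 7]{DK} raised the constant to $0.035$ by combining \cite{V} with the moment comparison of \cite{IT}. For coefficients $a_{ij}=a_ia_j$ they obtained the optimal constant $\frac18$, with computer assistance \cite[Theorem 1.2]{DK}.

Our concern is with variables that need not be symmetric, and with polynomials of any degree. Suppose that every value of every variable has probability at least $p$, and that $\xi$ has degree at most $d$. The standard estimate in this setting is $\P(\xi>0)\geq\frac14(2p/e^2)^d$, see \cite[Theorem 10.23]{OD}. The fourth moment bound of \cite{V} cannot give more than $(2\sqrt3-3+o(1))p^d$ as $p\to0$, because a centered indicator of an event of probability $p^d$ has kurtosis asymptotic to $p^{-d}$. Exact results are known for Bernoulli sums with positive weights, see \cite{AEFT,Liu}.

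We show that the optimal constant is
\begin{itemize}
\item $p^d(1-p)$, for every $d$ and all $p\leq10^{-10}d^{-2}$ (Theorem \ref{thm:all});
\item $2p^2(1-p)^2$, for second order chaos and all $p\leq10^{-11}$ (Theorem \ref{thm:chaos});
\item $p^2(1-p)$, for $d=2$ and variables uniform on $k=1/p$ points, for every $k\geq2$ (Theorem \ref{thm:two}).
\end{itemize}
The first member $k=2$ of the last family gives \eqref{eq:V} with the constant $\frac18$. For $d=2$, general variables and the remaining values of $p$, we only prove that the optimal constant lies between $p^2(1-2p)$ and $p^2(1-p)$. All our bounds hold for $\P(\xi\geq0)$ as well, but we do not claim that they are optimal for that probability. The last section contains consequences for chaos and for sums of random vectors in a Hilbert space.

\section{Probability lower bounds}

Throughout this section $0<p\leq\frac12$, $q=1-p$, and $X_1,\dots,X_n$ are independent random variables with values in finite sets $\Omega_1,\dots,\Omega_n$ such that
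\begin{equation}\label{eq:atoms}
\P(X_i=x)\geq p\qquad\text{for all $i$ and all }x\in\Omega_i .
\end{equation}
One-point sets and $n=0$ are allowed. We identify a real function $f$ on $\prod_i\Omega_i$ with $f(X_1,\dots,X_n)$, and write $f_\pm=\max\{\pm f,0\}$ and $\lb f,g\rb=\E fg$.

Let $\E_i$ denote averaging over the $i$-th variable. We use the orthogonal Hoeffding decomposition
\[f=\sum_{S\subseteq\{1,\dots,n\}}f_S,\qquad f_S=\prod_{i\in S}(\Id-\E_i)\prod_{i\notin S}\E_i\,f .\]
The component $f_S$ depends only on the variables in $S$. We say that $f$ has \emph{degree at most $d$} if $f_S=0$ for $|S|>d$. Equivalently, $f$ is a sum of functions of at most $d$ variables each. This includes all polynomials of degree at most $d$ in real-valued $X_i$.

The operator $L=\sum_i(\Id-\E_i)$ multiplies $f_S$ by $|S|$. Since $f_+f_-=0$,
\begin{equation}\label{eq:kato}
\lb f_+,Lf_-\rb=-\sum_i\lb f_+,\E_if_-\rb\leq0 .
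\end{equation}
Comparing such a sign inequality with the spectrum of $L$ is an idea from the proof of the Khintchine--Kahane inequality by Lata\l a and Oleszkiewicz \cite{LO}.

\begin{theorem}\label{thm:all}
Let $d\geq1$ and assume \eqref{eq:atoms} with $p\leq10^{-10}d^{-2}$. Every non-zero centered $f$ of degree at most $d$ satisfies
\[\P(f>0)\geq p^d(1-p).\]
The constant is attained for all such $d$ and $p$.
\end{theorem}

We derive this from a description of the set $\{f>0\}$ when it is small. A \emph{cylinder of order $d$} is an event $\{X_i=\alpha_i\text{ for all }i\in S\}$ with $|S|=d$. The events $\{X_i=\alpha_i\}$, $i\in S$, are its \emph{sides}.

\begin{proposition}\label{prop:cyl}
Under the assumptions of Theorem \ref{thm:all}, let $A=\{f>0\}$ and suppose that $\P(A)\leq3p^d$. Then there is a cylinder $C$ of order $d$, whose sides have probabilities $\pi_1,\dots,\pi_d\leq4p$, such that $\P(A\mid C)\geq1-120p$ and
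\begin{equation}\label{eq:cyl}
\P(A\cap C)+\tfrac12\P(A\setminus C)\geq\pi_1\cdots\pi_d\,(1-\max_i\pi_i).
\end{equation}
\end{proposition}

Two lemmas are needed. In the first, \eqref{eq:hyper} is a form of Bonami's inequality, and \eqref{eq:oneside} is a one-sided variant of the global hypercontractive inequality of Keevash, Lifshitz, Long and Minzer \cite{KLLM}.

\begin{lemma}\label{lem:mom}
Let $p\leq10^{-10}d^{-2}$ and let $f$ have degree at most $j\leq d$. Then
\begin{gather}
\|f\|_4^4\leq2p^{-j}\|f\|_2^4,\qquad\|f\|_2^2\leq2p^{-j}\|f\|_1^2,\label{eq:hyper}\\
\E f_+^4\leq2\sum_S\E(f_S)_+^4+2\cdot10^{-4}p^{-j}\|f\|_2^4.\label{eq:oneside}
\end{gather}
\end{lemma}

\begin{proof}
Put $\lambda=1/(2d)$, $\kappa=(1+\lambda)/p$ and $\e=(3+2/\lambda)\kappa^{-1/2}$. Then $(1+\lambda)^d\leq2$ and $\e\leq7d\sqrt p\leq10^{-4}$. In view of H\"older's inequality $\|f\|_2^6\leq\|f\|_1^2\|f\|_4^4$, it suffices to prove
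\begin{equation}\label{eq:ind}
\E f^4\leq\kappa^j\|f\|_2^4,\qquad
\E f_+^4\leq\sum_S(1+\lambda)^{|S|}\E(f_S)_+^4+\e\kappa^j\|f\|_2^4 .
\end{equation}
For real $a$ and $h$ we have
\begin{align*}
(a+h)^4&\leq a^4+4a^3h+(6+4/\lambda)a^2h^2+(1+\lambda)h^4,\\
(a+h)_+^4&\leq a_+^4+4a_+^3h+(6+4/\lambda)a^2h^2+(1+\lambda)h_+^4 .
\end{align*}
The first line follows from $4|ah^3|\leq4a^2h^2/\lambda+\lambda h^4$. The second follows in the same way, since the remainder in the first order Taylor formula is
\[12h^2\int_0^1(1-t)(a+th)_+^2\,dt\leq6a^2h^2+4|a|h_+^3+h_+^4 .\]

We prove \eqref{eq:ind} by induction on $n$, for all $j$ at once. It is clear for constant $f$. Otherwise let $a=\E_nf$ and $h=f-a$. For $x\in\Omega_n$ let $\mu_x=\P(X_n=x)$ and $h_x=h(\cdot,x)$. The components of $a$ are the $f_S$ with $n\notin S$, and those of $h_x$ are the $f_{S\cup\{n\}}(\cdot,x)$. In particular $h_x$ has degree at most $j-1$. By the induction hypothesis,
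\[(6+4/\lambda)\E a^2h^2\leq(6+4/\lambda)\sum_x\mu_x\|a\|_4^2\|h_x\|_4^2\leq2\e\kappa^j\|a\|_2^2\|h\|_2^2 .\]
Since $\|h_x\|_2^2\leq\|h\|_2^2/p$, we also have
\[(1+\lambda)\kappa^{j-1}\sum_x\mu_x\|h_x\|_2^4\leq\kappa^j\|h\|_2^4 .\]
Now take expectations in the two pointwise inequalities, where the terms linear in $h$ vanish, and apply the induction hypothesis to $a$ and to each $h_x$. As $\e\leq1$ and $\|f\|_2^2=\|a\|_2^2+\|h\|_2^2$, we obtain \eqref{eq:ind}.
\end{proof}

The point of the second lemma is that its bound is linear in $m$.

\begin{lemma}\label{lem:lin}
Let $p\leq10^{-10}$ and let $F$ be a function with $m=\P(F>0)\leq p/64$. If $\|F-\ell\|_1\leq\eta$ for some $\ell$ of degree at most one, then
\[\E F_+\leq4m\|F\|_1+7\eta .\]
\end{lemma}

\begin{proof}
We may assume $m>0$. Put $t=\eta/m$ and $g=(\ell-t)_+$. By Markov's inequality,
\[\P(g>0)\leq m+\P(|F-\ell|>t)\leq2m .\]
Let $h=\sum_{|S|\leq1}g_S$. H\"older's inequality and \eqref{eq:hyper} give
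\[\|h\|_2^2=\lb g,h\rb\leq(2m)^{1/4}\|g\|_2\|h\|_4\leq(4m/p)^{1/4}\|g\|_2\|h\|_2,\]
so that $\|h\|_2\leq\frac12\|g\|_2$. Applying \eqref{eq:kato} to $\ell-t$, we find
\[\tfrac32\|g\|_2^2\leq2(\|g\|_2^2-\|h\|_2^2)\leq\lb g,Lg\rb\leq\lb g,L\ell\rb=\|g\|_2^2+(t-\E\ell)\E g .\]
Since $(\E g)^2\leq2m\|g\|_2^2$, this yields $\E g\leq4m|t-\E\ell|\leq4\eta+4m(\|F\|_1+\eta)$. Finally, $\E F_+\leq\eta+\E\ell\one_{\{F>0\}}\leq\eta+tm+\E g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cyl}]
Normalize $f$ so that $\|f\|_1=1$. Then $\E f_+=\frac12$ and $\|f\|_2^2\leq2p^{-d}$.

\emph{Step 1: choice of the cylinder.} Let $M=f_S(\alpha)$ be the largest value taken by any component of $f$. By H\"older's inequality and \eqref{eq:oneside},
\[\frac{p^{-3d}}{432}\leq\frac{(\E f_+)^4}{\P(A)^3}\leq\E f_+^4\leq4M^2p^{-d}+8\cdot10^{-4}p^{-3d}.\]
Hence $M\geq p^{-d}/60$. Let $C=\{X_i=\alpha_i\text{ for all }i\in S\}$, $\pi_i=\P(X_i=\alpha_i)$ and $\pi=\P(C)$. From $\pi M^2\leq\|f\|_2^2$ we get $p^{|S|}\leq\pi\leq7200p^d$. Therefore $|S|=d$ and $\pi_i\leq7200p\leq\frac12$.

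\emph{Step 2: $f$ is positive on most of $C$.} Let $Y=(X_i)_{i\notin S}$. For $i\in S$ let $Z_i$ have the law of $X_i$ conditioned on $X_i\neq\alpha_i$, with all $Z_i$ and $Y$ independent. These variables still satisfy \eqref{eq:atoms}. For $J\subseteq S$ put
\[F_J=f(Z_J,\alpha_{S\setminus J},Y),\qquad w_J=\prod_{i\in J}\frac{1-\pi_i}{\pi_i},\]
\[m_J=\P(F_J>0),\qquad N_J=\|F_J\|_1,\qquad\eta_J=\sum_{J\subsetneq I\subseteq S}N_I .\]
The event that $\{i\in S:X_i\neq\alpha_i\}=J$ has probability $\pi w_J$, and conditionally on it $f$ has the law of $F_J$.

Let $G_J$ be the average over $Z_{S\setminus J}$ of
\[\sum_{J\subseteq I\subseteq S}(-1)^{|I\setminus J|}F_I .\]
This sum is a mixed difference of $f$ in the variables of $S\setminus J$. It annihilates every component $f_R$ with $R\not\supseteq S\setminus J$, and each remaining component involves at most $|J|$ further variables. Thus
\begin{equation}\label{eq:G}
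G_J\text{ has degree at most $|J|$ in }(Z_J,Y),\qquad\|F_J-G_J\|_1\leq\eta_J .
\end{equation}
In particular $G_\emptyset$ is a constant. Evaluating $f_S=\prod_{i\in S}(\Id-\E_i)f$ at $\alpha$ gives $M=G_\emptyset\prod_i(1-\pi_i)$, so $G_\emptyset\geq M$.

Let $B=\{F_\emptyset\leq0\}$, which is an event determined by $Y$, and let $b=\P(B)$. We have $\sum_J\pi w_JN_J=1$, and $\pi w_J\geq p^{d-1}/2$ for $J\neq\emptyset$. By \eqref{eq:G},
\begin{equation}\label{eq:b}
bM\leq\eta_\emptyset\leq2p^{1-d}.
\end{equation}
So $b\leq120p$, that is, $\P(A\mid C)\geq1-120p$. Now $\pi(1-b)\leq3p^d$ gives $\pi\leq4p^d$, and hence $\prod_{i\in J}\pi_i\leq4p^{|J|}$ for every $J$. It follows that
\begin{equation}\label{eq:w}
\pi_i\leq4p,\qquad w_J\geq\tfrac15p^{-|J|}.
\end{equation}

\emph{Step 3: a weighted inequality.} Suppose that \eqref{eq:cyl} fails. After division by $\pi$ this says that
\begin{equation}\label{eq:fail}
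\tfrac12\sum_{J\neq\emptyset}w_Jm_J<b-\pi_i\qquad\text{for every }i\in S .
\end{equation}
Consequently $b>\pi_i\geq p$, and $m_J\leq1200p^{|J|+1}$ for $J\neq\emptyset$.

Let $\psi=\one_B/b-1$. This is a centered function of $Y$ with $|\psi|\leq1/p$. Since $G_\emptyset$ is constant,
\[0=\E\psi G_\emptyset=\sum_{J\subseteq S}(-1)^{|J|}\E\psi F_J .\]
Since $F_\emptyset\leq0$ on $B$ and $\E f=0$, we have $\E\psi F_\emptyset\leq-\E F_\emptyset=\sum_{J\neq\emptyset}w_J\E F_J$. Together these give
\begin{equation}\label{eq:key}
0\leq\sum_{J\neq\emptyset}\E\,\omega_JF_J,\qquad\omega_J=w_J+(-1)^{|J|}\psi .
\end{equation}

\emph{Step 4: estimates of the terms.} First let $J=\{i\}$. Then $\omega_J=1/\pi_i-\one_B/b$ lies between $(b-\pi_i)/\pi_i$ and $1/\pi_i$. Lemma \ref{lem:lin} applies to $F_J$ and $G_J$, because $m_J\leq1200p^2\leq p/64$. Writing $F_J=2(F_J)_+-|F_J|$, we get
\[\E\,\omega_JF_J\leq\frac{2}{\pi_i}(4m_JN_J+7\eta_J)-\frac{b-\pi_i}{\pi_i}N_J\leq-c_iN_J+15w_J\eta_J,\]
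where $c_i=(b-\pi_i-8m_J)/\pi_i$. By \eqref{eq:fail} and $w_J\geq16$, we have $c_i>0$.

Next let $|J|\geq2$. By \eqref{eq:G} and \eqref{eq:hyper},
\[\E(F_J)_+\leq\eta_J+m_J^{1/2}\|G_J\|_2\leq\eta_J+50\sqrt p\,(N_J+\eta_J)\leq2\eta_J+\tfrac18N_J .\]
Moreover $|\psi|\leq1/p\leq w_J/4$ by \eqref{eq:w}. Hence
\[\E\,\omega_JF_J\leq w_J\big(2\E(F_J)_+-N_J+\tfrac14N_J\big)\leq-\tfrac12w_JN_J+4w_J\eta_J .\]

It remains to sum the error terms. By \eqref{eq:w}, for each $I\subseteq S$,
\[\sum_{J\subsetneq I}w_J=w_I\Big(\prod_{i\in I}(1+w_{\{i\}}^{-1})-1\Big)\leq w_I\big((1+5p)^d-1\big)\leq10pd\,w_I .\]
Therefore $15\sum_{J\neq\emptyset}w_J\eta_J\leq\frac14\sum_{|I|\geq2}w_IN_I$, and \eqref{eq:key} implies
\[0\leq-\sum_{i\in S}c_iN_{\{i\}}-\tfrac14\sum_{|I|\geq2}w_IN_I .\]
Thus $N_J=0$ for all $J\neq\emptyset$, that is, $\eta_\emptyset=0$. By \eqref{eq:b} we get $b=0$, which contradicts $b>p$.
\end{proof}

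\begin{proof}[Proof of Theorem \ref{thm:all}]
We may assume that $\P(f>0)\leq3p^d$. Since $p\leq\pi_i\leq\frac12$, the right-hand side of \eqref{eq:cyl} is at least $p^{d-1}\cdot pq$. This proves the bound.

For sharpness, let $b_1,b_2,\dots$ be independent $\{0,1\}$-valued variables with mean $p$. The polynomial
\begin{equation}\label{eq:ex}
f=b_1\cdots b_{d-1}(b_d-b_{d+1})
\end{equation}
is centered, has degree $d$, and is positive with probability $p^dq$.
\end{proof}

If a function of degree two has no linear part, its positivity set cannot be concentrated on one cylinder. This nearly doubles the optimal constant.

\begin{theorem}\label{thm:chaos}
Assume \eqref{eq:atoms} with $p\leq10^{-11}$. If $f=\sum_{|S|=2}f_S$ is non-zero, then
\[\P(f>0)\geq2p^2(1-p)^2 .\]
The constant is attained for every such $p$.
\end{theorem}

\begin{proof}
Let $A=\{f>0\}$. We may assume that $\P(A)\leq2p^2$. Call a cylinder $C$ of order two \emph{heavy} if both its sides have probability at most $4p$ and $\P(A\cap C)\geq\frac34p^2$. Proposition \ref{prop:cyl} provides one heavy cylinder. Two different heavy cylinders intersect in an event of probability at most $(4p)^3$. Since $\frac94p^2-3(4p)^3>2p^2$, there are at most two.

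Let $C$ be heavy, and let $H=\{X_i=\alpha\}$ be a side of $C$ of smallest probability $u$. Conditioning on $H^c$ preserves independence and \eqref{eq:atoms}, and $f$ remains centered because $\E(f\mid X_i)=0$.

We claim that $f$ also remains non-zero. Otherwise $f=\one_Hh$, where $h$ does not depend on $X_i$. Then $uh=\E_if$ has components only on sets of size two. Hence $f-\E_if=(\one_H-u)h$ has components only on sets of size three, which forces $h=0$ and $f=0$.

Since $\P(A\mid H^c)\leq3p^2$, we can apply Proposition \ref{prop:cyl} conditionally on $H^c$. We obtain a cylinder $C'$ which does not have $H$ as a side, so $C'\neq C$. The conditional probabilities of its sides are at least the unconditional ones, and $\P(A\cap C')\geq(1-4p)(1-120p)p^2$. Thus $C'$ is heavy. Let $H'$ be a side of $C'$ of smallest probability $v$. By \eqref{eq:cyl},
\[\P(A\cap C'\setminus H)+\tfrac12\P\big(A\setminus(C'\cup H)\big)\geq(1-u)\,v\,pq .\]
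The same argument applied to $C'$ and $H'$ produces a heavy cylinder different from $C'$, which must be $C$. Hence
\[\P(A\cap C\setminus H')+\tfrac12\P\big(A\setminus(C\cup H')\big)\geq(1-v)\,u\,pq .\]
As $C\subseteq H$ and $C'\subseteq H'$, the two left-hand sides add up to at most $\P(A)$. Since $p\leq u,v\leq\frac12$, we conclude that $\P(A)\geq pq(u+v-2uv)\geq2p^2q^2$.

Equality holds for $f=(b_1-b_2)(b_3-b_4)$, with $b_i$ as in \eqref{eq:ex}.
\end{proof}

In degree two a different argument works without any smallness assumption on $p$.

\begin{theorem}\label{thm:two}
Let $f$ be non-zero, centered and of degree at most two.
\begin{enumerate}
\item[(i)] If $k\geq2$, $p=1/k$ and every $X_i$ is uniformly distributed on $k$ points, then
\[\P(f>0)\geq p^2(1-p)=\frac{k-1}{k^3}.\]
The constant is attained for every $k$.
\item[(ii)] Under \eqref{eq:atoms} alone, for any $0<p\leq\frac12$,
\[\P(f>0)\geq\frac{p^2(1-2p)}{1-2p^2}.\]
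\end{enumerate}
\end{theorem}

Put $\rho=p/q$ and $T=\prod_i\big((1+\rho)\E_i-\rho\,\Id\big)$. This self-adjoint operator multiplies $f_S$ by $(-\rho)^{|S|}$. It preserves positivity, by \eqref{eq:atoms} and $(1+\rho)p=\rho$. For Bernoulli variables it is the disjointness operator used in \cite{F,Liu}. Define the quadratic forms
\[Q(g)=\Big\lb g,\Big(L-(2-p)\Id-\frac{q^2}{p}T\Big)g\Big\rb,\qquad K(g)=\|g\|_2^2+\rho^{-1}\lb g,Tg\rb .\]
Then $Q(g)=\sum_S\theta_{|S|}\|g_S\|_2^2$, where $\theta_j=j-2+p-\frac{q^2}{p}(-\rho)^j$. The coefficients are chosen so that
\begin{equation}\label{eq:theta}
\theta_0=-\frac1p,\qquad\theta_1=\theta_2=0,\qquad\theta_{j+1}-\theta_j=1+\rho^{-1}(-\rho)^j\geq0 .
\end{equation}
The increments $\theta_{j+1}-\theta_j$ are the eigenvalues of the form $K$. We treat both parts of the theorem together, with
\[\beta=q,\quad\gamma=\frac1{p^2}\quad\text{in case (i)},\qquad
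\beta=q(1-\rho^2),\quad\gamma=\frac1{p^2}+\frac\beta p\quad\text{in case (ii)}.\]
In each case the asserted bound equals $\beta/\gamma$, and $\gamma-1/p\geq\beta\geq0$.

\begin{lemma}\label{lem:K}
In either case, if $\E D\geq0$ and $\P(D>0)\leq a$ with $a>0$, then
\[K(D)\geq\gamma(\E D)^2-\frac1q\Big(\gamma-\frac1p-\frac\beta a\Big)_+(\E D_+)^2 .\]
\end{lemma}

\begin{proof}
(i) We use a random colouring, as is done for linear forms in \cite{AEFT}. Let $\sigma_i:\{1,\dots,k\}\to\Omega_i$ be independent uniformly random bijections, and put $Y_c=(\sigma_i(c))_{i\leq n}$. Each $Y_c$ is distributed as $(X_1,\dots,X_n)$. Since $\rho=1/(k-1)$, we have $\E D(Y_c)D(Y_{c'})=\lb D,TD\rb$ for $c\neq c'$. Thus $W=\sum_cD(Y_c)$ satisfies
\[\E W=k\,\E D\geq0,\qquad\E W^2=kK(D),\qquad\P(W>0)\leq ka .\]
The inequality $(\E W)^2\leq\P(W>0)\E W^2$ gives $K(D)\geq(\E D)^2/a$. This suffices, because $\gamma-1/p-\beta/a=q(\gamma-1/a)$ and $0\leq\E D\leq\E D_+$.

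(ii) Let $h=D_++D_-/\rho$. Since $T$ preserves positivity and its eigenvalues on centered functions are at most $\rho^2$,
\[2\rho^{-1}\lb D_+,TD_-\rb\leq\lb h,Th\rb\leq(1-\rho^2)(\E h)^2+\rho^2\|D_+\|_2^2+\|D_-\|_2^2 .\]
Also $\lb D,TD\rb\geq-2\lb D_+,TD_-\rb$. Hence $qK(D)\geq\beta(\|D_+\|_2^2-(\E h)^2)$. Put $U=\E D_+$ and $V=\E D_-\in[0,U]$. As $\|D_+\|_2^2\geq U^2/a$, it remains to check that
\[q\gamma(U-V)^2+\beta(U+V/\rho)^2\leq(\gamma-1/p)U^2 .\]
The left-hand side is convex in $V$. At $V=0$ there is equality. At $V=U$ the inequality follows from $\beta/p^2\leq q/p^2\leq\gamma-1/p$.
\end{proof}

The induction below, which keeps track of the mean of a function and the measure of its support, is modelled on Samorodnitsky's proof of a functional edge-isoperimetric inequality on the discrete cube \cite{S}.

\begin{proof}[Proof of Theorem \ref{thm:two}]
We claim that every non-zero $g\geq0$ satisfies
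\begin{equation}\label{eq:FK}
Q(g)\geq\Big(\frac{\beta}{\P(g>0)}-\gamma\Big)(\E g)^2 .
\end{equation}
By \eqref{eq:theta} we always have $Q(g)\geq-(\E g)^2/p$. This proves \eqref{eq:FK} for $n=0$.

Let $n\geq1$. For $x\in\Omega_n$ put $\mu_x=\P(X_n=x)$, $g_x=g(\cdot,x)$, $s_x=\E g_x$ and $a_x=\P(g_x>0)$. Order $\Omega_n$ so that $s_x\geq s_y$ for $x<y$, and let $\bar g=\E_ng$. Separating the components of $g$ that involve the last variable and using \eqref{eq:theta}, we get
\begin{equation}\label{eq:split}
\begin{aligned}
Q(g)&=Q(\bar g)+\sum_x\mu_x\,(Q+K)(g_x-\bar g)\\
&=\sum_x\mu_xQ(g_x)+\sum_{x<y}\mu_x\mu_yK(g_x-g_y),
\end{aligned}
\end{equation}
where the forms on the right act on $n-1$ variables.

Let $\delta_x=(\gamma-1/p-\beta/a_x)_+$ if $a_x>0$, and $\delta_x=0$ otherwise. For $a_x>0$, the induction hypothesis and the bound $Q(g_x)\geq-s_x^2/p$ combine to
\[Q(g_x)\geq(\beta/a_x-\gamma+\delta_x)s_x^2 .\]
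For $x<y$ we have $(g_x-g_y)_+\leq g_x$, so Lemma \ref{lem:K} gives
\[K(g_x-g_y)\geq\gamma(s_x-s_y)^2-\delta_xs_x^2/q .\]
This is also true if $a_x=0$, since then $g_x=g_y=0$. Insert both estimates in \eqref{eq:split}. As $\sum_{y>x}\mu_y\leq q$, the terms containing $\delta_x$ have a non-negative sum. Therefore
\[Q(g)\geq\beta\sum_{a_x>0}\frac{\mu_xs_x^2}{a_x}-\gamma\Big(\sum_x\mu_xs_x\Big)^2,\]
and \eqref{eq:FK} follows from the Cauchy--Schwarz inequality.

By \eqref{eq:theta}, the operator which defines $Q$ annihilates $f$. So it takes the same value on $f_+$ and $f_-$. Using \eqref{eq:kato}, we obtain
\[Q(f_+)=\lb f_+,Lf_-\rb-\frac{q^2}{p}\lb f_+,Tf_-\rb\leq0 .\]
Now \eqref{eq:FK} with $g=f_+$ gives $\P(f>0)\geq\beta/\gamma$.

Equality in (i) holds for \eqref{eq:ex} with $d=2$, where $b_i$ is the indicator that $X_i$ takes one prescribed value.
\end{proof}

\section{Applications}

We begin with the versions of \eqref{eq:V} for variables that need not be symmetric.

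\begin{corollary}
Let $\xi_1,\dots,\xi_n$ be independent, centered, non-zero real random variables with finitely many values. Let $\xi=\sum_{i<j}a_{ij}\xi_i\xi_j$, where not all $a_{ij}$ vanish.
\begin{enumerate}
\item[(i)] If $0<p\leq10^{-11}$ and all values of the $\xi_i$ have probability at least $p$, then $\P(\xi>0)\geq2p^2(1-p)^2$. This is optimal.
\item[(ii)] If all these probabilities are multiples of $1/k$, then $\P(\xi>0)\geq(k-1)/k^3$. This is optimal for $k=2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The Hoeffding components of $\xi$ are the terms $a_{ij}\xi_i\xi_j$, and they do not all vanish. Part (i) is Theorem \ref{thm:chaos}. In (ii) we write each $\xi_i$ as a function of a uniform variable on $k$ points and use Theorem \ref{thm:two}. Both optimality statements follow from the example $(\xi_1-\xi_2)(\xi_3-\xi_4)$ with $\xi_i=b_i-p$, where $p=\frac12$ in (ii).
\end{proof}

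For the event $\{\xi\geq0\}$ one can also allow variables that are not discrete and have no moments. In the next statement, $k=2$ corresponds to arbitrary symmetric variables.

\begin{corollary}
Let $k\geq2$ and let $\xi_1,\dots,\xi_n$ be independent real random variables. Suppose that for each $i$ there is a random vector $(\xi_{i,1},\dots,\xi_{i,k})$ whose coordinates have the law of $\xi_i$ and add up to zero. Then for all real $a_i$ and $a_{ij}$,
\[\P\Big(\sum_ia_i\xi_i+\sum_{i<j}a_{ij}\xi_i\xi_j\geq0\Big)\geq\frac{k-1}{k^3}.\]
\end{corollary}

\begin{proof}
Take these vectors independent, and let $X_1,\dots,X_n$ be uniform on $\{1,\dots,k\}$, independent of each other and of the vectors. Then $(\xi_{i,X_i})_i$ has the law of $(\xi_i)_i$. Conditionally on the vectors, the polynomial is a centered function of $X_1,\dots,X_n$ of degree at most two. Either it vanishes identically or Theorem \ref{thm:two}(i) applies.
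\end{proof}

Finally we extend \cite[Corollary 3.4]{V}, which concerns Rademacher sums in a Hilbert space. The squared norm of a general sum has a linear part, so it matters here that Theorems \ref{thm:all} and \ref{thm:two} do not require homogeneity.

\begin{corollary}
Let $0<p\leq\frac12$ and let $V$ be a finite sum of independent random vectors in a Hilbert space, each of whose values has probability at least $p$. Suppose that $\|V\|$ is not constant, and let $\sigma=(\E\|V\|^2)^{1/2}$. Then $\P(\|V\|>\sigma)$ and $\P(\|V\|<\sigma)$ are both at least $p^2(1-2p)$.

Both are at least $p^2(1-p)$ if $p\leq10^{-11}$, or if $1/p$ is an integer and the probabilities of all values of the summands are multiples of $p$. In these two cases the constant is optimal, already in $\mathbb R^3$.
\end{corollary}

\begin{proof}
The functions $\pm(\|V\|^2-\sigma^2)$ are non-zero, centered and of degree at most two in the summands. The bounds therefore follow from Theorems \ref{thm:all} and \ref{thm:two}. For optimality, let $b_i$ be as in \eqref{eq:ex}, put $s_i=2b_i-1$, and let
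\[V=(1+s_1,\,1-s_1,\,0)+(s_2,\,0,\,s_2)+(-s_3,\,0,\,s_3).\]
Then $\|V\|^2=8+8b_1(b_2-b_3)$, and both probabilities equal $p^2(1-p)$.
\end{proof}

\end{document}
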